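# Provably Efficient Adversarial Imitation Learning without Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial imitation learning (AIL) uses reward-free interaction to learn from fewer demonstrations than behavioral cloning (BC). Given a state abstraction with $X$ cells, Xu et al. (2023) lower the expert sample complexity from $\widetilde O(H^2X/\varepsilon)$ to $\widetilde O(H^{3/2}X/\varepsilon)$, where $H$ is the horizon and $\varepsilon$ is the imitation gap. Their abstraction must be a bisimulation, the most demanding level of the classical hierarchy of abstractions. We ask how far down this hierarchy the improvement survives, and we locate the boundary. Under $Q^\pi$-irrelevance, neither rewards nor transitions need be consistent within a cell, and distribution matching can fail even with infinite data. Nevertheless, a new algorithm, RP-AIL, needs only $\widetilde O(H^{3/2}X/\varepsilon)$ demonstrations and polynomially many interactions, regardless of the size of the state space. Its expert sample complexity is optimal in $H$ and $\varepsilon$ up to logarithms. Under $Q^*$-irrelevance, one level lower, polynomially many interactions improve on BC by at most a logarithmic factor.

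## 1 Introduction

Imitation learning (IL) seeks a good policy from expert demonstrations, without observing rewards. Behavioral cloning copies the demonstrated actions. Its errors compound along a trajectory, so its expert sample complexity is quadratic in the horizon $H$ (Ross and Bagnell, 2010; Rajaraman et al., 2020). Adversarial imitation learning also exploits the dynamics. With known transitions, it lowers the horizon dependence to $H^{3/2}$, which is optimal (Rajaraman et al., 2020, 2021).

Xu et al. (2023) obtained this rate with unknown transitions. Their algorithm, MB-TAIL, learns a model by reward-free exploration and matches the expert's state-action distribution in that model. To handle large state spaces, they assume a known abstraction under which states in the same cell share their expert action, their rewards and their abstract transition probabilities. The last two conditions define a bisimulation. Xu et al. use the reward condition to make the number of demonstrations independent of the state space, and the transition condition to do the same for the number of interactions.

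Bisimulation is the first of the five levels in the hierarchy of Li et al. (2006):

$$\text{bisimulation}\Rightarrow Q^\pi\text{-irrelevance}\Rightarrow Q^*\text{-irrelevance}\Rightarrow a^*\text{-irrelevance}\Rightarrow \pi^*\text{-irrelevance}.$$

Reinforcement learning (RL) remains sample-efficient at the third level (Jiang et al., 2017; Dong et al., 2019). It is therefore natural to ask *at which level AIL loses its advantage over BC*.

The RL results do not answer this question. Below the first level, the assumption concerns only the true reward, which an imitator never sees. The abstract process need not be Markov, and the abstraction can be wrong for the rewards that AIL's adversary proposes.

**Table 1.** Complexities with $X$ cells and $A$ actions. In every row, the expert is deterministic and constant on cells.

| | Abstraction | Expert sample complexity | Interaction complexity |
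|---|---|---|---|
| BC (Foster et al., 2024) | any | $\widetilde O(H^2X/\varepsilon)$ | $0$ |
| MB-TAIL (Xu et al., 2023) | bisimulation | $\widetilde O(H^{3/2}X/\varepsilon)$ | $\widetilde O(H^3X^2A/\varepsilon^2)$ |
| RP-AIL (Theorem 1) | $Q^\pi$-irrelevant | $\widetilde O(H^{3/2}X/\varepsilon)$ | $\widetilde O(H^6X^2A/\varepsilon)$ |
| Lower bound (Theorem 3) | $Q^*$-irrelevant | $\widetilde\Omega(H^2X/\varepsilon)$ | any polynomial |

**Contribution.** We show that the boundary lies between the second and third levels.

Our main result (Theorem 1) attains the expert sample complexity of MB-TAIL under $Q^\pi$-irrelevance, so both halves of bisimulation can be dropped. The algorithm, RP-AIL (re-planning AIL), does not estimate the expert's distribution. It reads the demonstrations one step at a time. When it mispredicts an action, it updates its policy and its adversarial reward before reading the next step. There are at most $HX$ such corrections, and each changes a value by at most $H$. We choose them so that the changes cancel, leaving a total of $\widetilde O(H^{3/2}X)$ rather than $H^2X$.

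A polynomial-time version pays an extra factor $\sqrt A$ and tolerates approximate abstractions (Theorem 2).

Finally, under $Q^*$-irrelevance, the $H^{3/2}$ rate requires $A^{\widetilde\Omega(\sqrt H)}$ interactions, even with consistent rewards and an optimal expert (Theorem 3).

## 2 Related Work

The $H^{3/2}$ rate originates with MIMIC-MD (Rajaraman et al., 2020). Replay estimation (Swamy et al., 2022) and MB-TAIL build on its estimator of the expert's distribution. For general function approximation, OPT-AIL (Xu et al., 2024) assumes Bellman completeness for a whole class of rewards, and MB-AIL (Li et al., 2025) assumes a realizable class of models. Both have worst-case expert sample complexity of order $\varepsilon^{-2}$. Zhou et al. (2026) obtain order $\varepsilon^{-1}$ for a regularized objective, again under completeness for a reward class.

Moulin et al. (2025) study offline IL under $Q^\pi$-realizability, and Viano et al. (2026) study value-based assumptions with on-policy access to the expert. We use reward-free interaction instead. No offline method can beat $H^2$ in our setting, since it contains the tabular one (Rajaraman et al., 2020). To our knowledge, no earlier result achieves the $H^{3/2}$ rate from a value assumption on the true reward alone.

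We borrow several tools. Averaged abstract models appear in Li et al. (2006). Weisz et al. (2023) showed that $Q^\pi$-realizability constrains the dynamics through the states where the action matters; Lemma 1(ii) is a piecewise-constant form of their idea. Our exploration routine combines the inverse-count bonus of Ménard et al. (2021) with the growing batches of Zhang et al. (2020).

Our reward update is a potential argument in the style of Blackwell (1956), related to the apprenticeship algorithms of Abbeel and Ng (2004) and Syed and Schapire (2007). Updating in the middle of a labeled sequence is familiar from structured prediction (Daumé and Marcu, 2005). The lower bound places combination locks (see Krishnamurthy et al., 2016) on the rare states used by Rajaraman et al. (2020). A similar logarithmic return on sampling appears in the coverage bounds of Chen et al. (2025).

## 3 Background

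**Episodic Markov Decision Process.** Let $\mathcal M=(\mathcal S,\mathcal A,P,r,H,\rho)$ be a finite MDP with transitions $P_h$, rewards $r_h(s,a)\in[0,1]$ and initial distribution $\rho$. We write $V_h^\pi$ and $Q_h^\pi$ for the value functions of $\pi$, and $V^\pi=\mathbb E_{s\sim\rho}V_1^\pi(s)$. Values at step $H+1$ are zero.

**Imitation Learning.** The learner receives $m$ independent trajectories of an expert $\pi^{\mathrm E}$, which need not be optimal. It may also run $n$ episodes in $\mathcal M$. It does not know $P$, $\rho$ or $r$, and it never observes a reward. The imitation gap of its output $\bar\pi$ is $V^{\pi^{\mathrm E}}-V^{\bar\pi}$. The output may be a mixture, which draws one policy at the start of each episode.

**State Abstraction.** The learner knows maps $\phi_h:\mathcal S\to\Phi$, and we write $x_h=\phi_h(s_h)$. Empty cells are ignored. Let $\Pi^\phi$ be the set of deterministic policies whose action at step $h$ depends only on $x_h$.

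**Assumption 1.** The expert belongs to $\Pi^\phi$, and $\phi$ is $Q^\pi$-irrelevant. That is, for all $\pi\in\Pi^\phi$, $h\in[H]$ and $a\in\mathcal A$,

$$\phi_h(s)=\phi_h(s')\ \Longrightarrow\ Q_h^\pi(s,a)=Q_h^\pi(s',a).$$

We say that $\phi$ has *error at most $\alpha$* if these two values always differ by at most $\alpha$. We say that $\phi$ is $Q^*$-irrelevant if the equality holds for the optimal $Q$-function. By backward induction, bisimulation implies $Q^\pi$-irrelevance, which implies $Q^*$-irrelevance.

**Notation.** Let $X=|\Phi|$ and $A=|\mathcal A|\ge2$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O,\widetilde\Omega$ also hide logarithms. The *range* of a state is

$$\gamma_h(s)=\max_{\pi\in\Pi^\phi}\max_{a,a'}\big(Q_h^\pi(s,a)-Q_h^\pi(s,a')\big).$$

## 4 Warm-up: What an Abstract Model Preserves

Without bisimulation, a learned abstract model depends on which states of each cell were sampled.

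**Definition 1.** Choose a distribution $\nu_{h,x,a}$ on the cell $\phi_h^{-1}(x)$ for every $(h,x,a)$. The resulting *averaged model* $\overline{\mathcal M}$ is the MDP on $\Phi$ whose initial distribution is the law of $x_1$, with

$$\overline P_h(x'|x,a)=\mathbb E_{s\sim\nu_{h,x,a}}P_h\big(\phi_{h+1}^{-1}(x')\,\big|\,s,a\big),\qquad \bar r_h(x,a)=\mathbb E_{s\sim\nu_{h,x,a}}r_h(s,a).$$

Bars on values, ranges and probabilities refer to $\overline{\mathcal M}$. All proofs are in the Appendix.

**Lemma 1.** Let $r$ be any real-valued reward for which $\phi$ has error at most $\alpha$. For every averaged model and every $\pi\in\Pi^\phi$:

(i) $|Q_h^\pi(s,a)-\overline Q_h^\pi(\phi_h(s),a)|\le H\alpha$ for all $h,s,a$;

(ii) $\bar\gamma_h(x)\,\big|\mathbb P^\pi(x_h=x)-\overline{\mathbb P}^\pi(x_h=x)\big|\le4H\alpha$ for all $h,x$.

Under Assumption 1, an averaged model therefore has the correct values. It also has the correct visitation probabilities at cells of positive range. Its other visitation probabilities can be wrong, and this can mislead distribution matching.

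**Example 1.** At the initial state, actions $1,2,3$ lead to states $y_1,y_2,y_3$. Elsewhere, actions have no effect. There are three absorbing states $g_1,g_2,b$, and the reward is $1$ on $g_1,g_2$ and $0$ otherwise. State $y_1$ leads to $g_1$, and $y_2$ leads to $g_2$. State $y_3$ leads to $g_1$ with probability $3/4$ and to $b$ otherwise.

The abstraction merges only $y_1$ and $y_2$, and the expert always plays action $1$. Assumption 1 holds. In the model obtained from uniformly random actions, the merged cell leads to $g_1$ with probability $1/2$.

Suppose we minimize, in this model, the summed $\ell_1$ distance to the expert's exact abstract state-action distributions. Among policies that first play action $3$ with probability $q$, the least distance is $4q+(H-2)(1-q/2)$. For $H>10$, the minimizer is $q=1$, and its imitation gap is $(H-2)/4$.

Remark 2 will show that a better matching procedure cannot remove the difficulty.

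## 5 Main Results: AIL with $Q^\pi$-irrelevant Abstractions

We begin with a framework that uses only values. It takes a set $\mathcal T\subseteq[H]\times\Phi$ of *trusted* cells, on which the learned model will be accurate.

**Algorithm 1: Meta-algorithm for imitation by corrections**

*Input:* the demonstrations, and a set $\mathcal T$ and policy $\pi^0\in\Pi^\phi$ chosen independently of them.

1. Set $j=0$ and $\mathcal L=\emptyset$.
2. For $t=1,\dots,m$, record $\pi^{(t)}=\pi^j$ and read demonstration $t$ in the order $h=1,\dots,H$. Whenever $(h,x_h)\in\mathcal T$ and $\pi_h^j(x_h)\ne a_h$, make a *correction*:
   - add the label $(h,x_h,a_h)$ to $\mathcal L$ and increase $j$ by one;
   - using only what has been read so far, choose $\pi^j\in\Pi^\phi$ that agrees with every label in $\mathcal L$.

*Output:* the uniform mixture $\bar\pi$ of $\pi^{(1)},\dots,\pi^{(m)}$.

A labeled cell never causes another mistake, so there are at most $HX$ corrections. If correction $j$ occurs at step $h$ in state $s$, define its *gain* as

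$$Y_j=V_h^{\pi^j}(s)-V_h^{\pi^{j-1}}(s).$$

**Proposition 1.** Let $\pi^{\mathrm E}\in\Pi^\phi$. Consider any reward for which $Q_h^\pi\in[0,H]$ for all $\pi\in\Pi^\phi$ and all $h$. Suppose that

(a) $\mathbb E^{\pi^{\mathrm E}}\sum_h\gamma_h(s_h)\,\mathbb I\{(h,x_h)\notin\mathcal T\}\le\Delta$;

(b) almost surely, $\big|\sum_{i\le j}Y_i\big|\le\Gamma$ for every $j$, where $\Gamma\ge H^{3/2}\sqrt X$.

Then, with probability at least $1-2\delta$,

$$V^{\pi^{\mathrm E}}-V^{\bar\pi}\le\frac{7\Gamma\log(e/\delta)}{m}+4\Delta.$$

Every correction rule satisfies (b) with $\Gamma=H^2X$, which gives the rate of BC. We next control $\Delta$, and then reduce $\Gamma$.

### 5.1 Controlling Exploration Error

Reward-free guarantees for Markov environments do not apply to the abstract process. We use a routine whose guarantee holds for every abstraction. Set

$$\iota=\log(12HX^2An/\delta),\qquad\lambda=\frac1{2H^{3/2}},\qquad\beta=\frac{X\iota}{\lambda}.$$

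Group the successive visits to each $(h,x,a)$ into batches of sizes $N_1=H$ and $N_{i+1}=\lfloor(1+1/H)N_i\rfloor$. For a completed batch $B$, let $\widehat P^B$ be the empirical distribution of the next cell. Define $U_{H+1}=0$ and

$$U_h(x,a)=\min\Big\{1,\ \min_B\Big[\frac{\beta}{|B|}+\widehat P^BU_{h+1}\Big]\Big\},\qquad U_h(x)=\max_aU_h(x,a).\tag{1}$$

The inner minimum ranges over *all* completed batches of $(h,x,a)$, and is $+\infty$ if there are none. Hence $U$ can only decrease as data arrive.

**Algorithm 2: Batched exploration**

1. In each of $n$ episodes, compute (1) from the earlier episodes and act greedily with respect to $U$.
2. Compute (1) once more. Set $\widehat P_h(\cdot|x,a)=\widehat P^B$ for a batch attaining the inner minimum, or to the uniform distribution if there is no completed batch.

*Output:* $\widehat P$ and $\mathcal T=\{(h,x):U_h(x)\le H^{-1/2}\}$.

Write $\widehat V^{\pi,g}$ for values under $\widehat P$ with reward $g$, and $\overline V^{\pi,f}$ for values under $\overline P$ with reward $f$.

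**Lemma 2.** For any MDP and abstraction, with probability at least $1-\delta/3$ there is an averaged model with the following properties for all $\pi\in\Pi^\phi$.

(i) $\sum_h\overline{\mathbb P}^\pi\big((h,x_h)\notin\mathcal T\big)\lesssim H^5X^2A\iota^2/n$.

(ii) Let $f,g$ be abstract rewards with values in $[0,1]$ such that, for all $h,x,a$,

$$|f_h(x,a)-g_h(x,a)|\le H\big\|\widehat P_h(\cdot|x,a)-\overline P_h(\cdot|x,a)\big\|_1+\frac2H.\tag{2}$$

Then $|\widehat V_h^{\pi,g}(x)-\overline V_h^{\pi,f}(x)|\le5\sqrt H$ for all $(h,x)\in\mathcal T$.

Accuracy $\sqrt H$ suffices for every $\varepsilon$, because the error is paid only once per correction. The expert may often visit untrusted cells. However, Lemma 1(ii) transfers part (i) to $\mathcal M$ on cells of positive range, and only those cells enter condition (a).

### 5.2 Controlling the Cumulative Gain

Let $\Psi_{h,x}^\pi\in\mathbb R^{[H]\times\Phi\times\mathcal A}$ list the state-action probabilities of $\pi$ under $\widehat P$, starting from $x$ at step $h$. Its entries before step $h$ are zero. Thus $\langle\Psi_{h,x}^\pi,w\rangle=\widehat V_h^{\pi,w}(x)$.

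Let $\mathrm{Plan}(w,\mathcal L)$ be the policy found by backward induction in $\widehat P$ with reward $w$, with the labeled actions forced. It is optimal from *every* $(h,x)$ among policies that agree with $\mathcal L$.

The adversarial reward is the gradient of a potential $F$. Start from $\theta^0=0$ and $\pi^0=\mathrm{Plan}(\nabla F(0),\emptyset)$. When correction $j$ occurs at $(h,x)$, add its label to $\mathcal L$ and set

$$\pi^j=\mathrm{Plan}\big(\nabla F(\theta^{j-1}),\mathcal L\big),\qquad\theta^j=\theta^{j-1}+\Psi_{h,x}^{\pi^j}-\Psi_{h,x}^{\pi^{j-1}}.\tag{3}$$

For any reward $g$, the sum of the first $j$ gains in the learned model is $\langle\theta^j,g\rangle$.

We consider two potentials, each with a complexity $\kappa$ and step size $\eta=\sqrt{\kappa/(6HX)}$.

- The *quadratic* potential is $F(\theta)=\frac\eta2\|\theta\|_2^2$, with $\kappa=XA$. It *covers* all abstract rewards with values in $[0,1]$.
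- The *exponential* potential uses finite sets $\mathcal W_h\subset[0,1]^{\Phi\times\mathcal A}$ and any $\kappa\ge\max_h\log(2|\mathcal W_h|)$:
$$F(\theta)=\frac1\eta\sum_h\log\Big(\frac1{|\mathcal W_h|}\sum_{w\in\mathcal W_h}\cosh\big(\eta\langle\theta_h,w\rangle\big)\Big).$$
It *covers* the rewards $g$ with $g_h\in\mathcal W_h$ for every $h$.

**Lemma 3.** Under rule (3), every covered reward $g$ and every $j\le HX$ satisfy

$$|\langle\theta^j,g\rangle|\le5H^{3/2}\sqrt{X\kappa}.$$

The timing of the updates matters. Suppose one demonstration contains $k$ mistakes. Since the demonstration need not follow $\widehat P$, the $k$ update vectors can all point in the same direction. A single update at the end of the demonstration could then have squared norm of order $k^2H$. Re-planning after each mistake lowers the cost to order $kH$. Proposition 1 shows that the gains still measure the imitation gap of the policy held at the *start* of the demonstration.

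### 5.3 Controlling the Dependence on Actions

The quadratic potential loses a factor $\sqrt A$, because a reward has $XA$ entries per step. Under Assumption 1, a much smaller class suffices.

Let $\mathcal G=\{0,1/H,2/H,\dots,H\}$, and let $\mathrm{clip}$ denote projection onto $[0,1]$. A function $w$ belongs to $\mathcal W_h$ if there is $v\in\mathcal G^\Phi$ such that each row $w(x,\cdot)$ has one of the forms

$$a\mapsto\mathrm{clip}\Big(u-\sum_{x'}\widehat P_h(x'|x,a)v(x')\Big),\qquad a\mapsto\mathrm{clip}(u)\,\mathbb I\{a=a_0\}.\tag{4}$$

Here $u\in\mathcal G$ and $a_0\in\mathcal A$ may depend on $x$. Since $|\mathcal W_h|\le(|\mathcal G|^2(A+1))^X$, we can take

$$\kappa=X\log\big(2(H^2+1)^2(A+1)\big).\tag{5}$$

**Lemma 4.** Under Assumption 1, for every averaged model there is a real-valued reward $r'$ such that:

(i) $\phi$ is $Q^\pi$-irrelevant for $r'$, and the averaged reward $f$ of $r'$ takes values in $[0,1]$;

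(ii) the imitation gap of any policy under $r'$ is at least its gap under $r$;

(iii) inequality (2) holds for some $g$ with $g_h\in\mathcal W_h$ for all $h$.

### 5.4 RP-AIL: Combining the Components

**Algorithm 3: Re-planning AIL**

1. Run Algorithm 2 to obtain $\widehat P$ and $\mathcal T$.
2. Choose the quadratic potential, or the exponential potential given by (4) and (5).
3. Run Algorithm 1 with rule (3), and return its output $\bar\pi$.

**Theorem 1.** Suppose Assumption 1 holds, and let $m,n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, RP-AIL with the exponential potential satisfies

$$V^{\pi^{\mathrm E}}-V^{\bar\pi}\lesssim\frac{H^{3/2}X\sqrt{\log(HA)}\,\log(3/\delta)}{m}+\frac{H^6X^2A\,\iota^2}{n}.$$

In particular, $m=\widetilde O(H^{3/2}X/\varepsilon)$ and $n=\widetilde O(H^6X^2A/\varepsilon)$ suffice for imitation gap $\varepsilon$.

**Remark 1.** Rajaraman et al. (2021) prove that, for $H\ge2$ and $m\ge6H$, every learner has gap $\Omega(H^{3/2}/m)$ with constant probability on some three-state MDP with a deterministic expert. This holds even with known transitions. The identity abstraction satisfies Assumption 1, so the expert sample complexity in Theorem 1 is optimal in $H$ and $\varepsilon$ up to logarithms.

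We do not claim that the interaction complexity is optimal. Compared with that of MB-TAIL, it is better in $\varepsilon$ and worse in $H$.

## 6 AIL with Weaker Abstractions

### 6.1 Approximate $Q^\pi$-irrelevance

The exponential potential sums over exponentially many rewards. The quadratic potential avoids this cost and also handles inexact abstractions.

**Theorem 2.** Suppose $\pi^{\mathrm E}\in\Pi^\phi$ and $\phi$ has error at most $\alpha$, which the learner need not know. RP-AIL with the quadratic potential runs in time polynomial in $H,X,A,m,n$. With probability at least $1-\delta$,

$$V^{\pi^{\mathrm E}}-V^{\bar\pi}\lesssim\frac{H^{3/2}X\sqrt A\,\log(3/\delta)}{m}+\frac{H^6X^2A\,\iota^2}{n}+H^2X\alpha.$$

### 6.2 $Q^*$-irrelevance

The next result applies to learners that see the original states, interact adaptively, and output any randomized, history-dependent policy.

**Theorem 3.** Let $X\ge4$, $m\ge1$ and $n\ge0$. Suppose that $\ell=\lceil\log_A(2+2n/m)\rceil$ is at most $H/2$. For every learner there is an instance with $|\mathcal S|\le XA^\ell$ in which $\phi$ is $Q^*$-irrelevant, rewards are constant on cells, the expert is optimal and belongs to $\Pi^\phi$, and

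$$\mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]\ge\frac1{8e}\min\Big\{H,\ \frac{H^2X}{32\,\ell\,m}\Big\}.$$

For $\varepsilon<H/(8e)$, expected gap $\varepsilon$ thus requires $m=\Omega(H^2X/(\ell\varepsilon))$ or $\ell>H/2$. Polynomially many interactions make $\ell$ logarithmic. Conversely, $m=\widetilde O(H^{3/2}X/\varepsilon)$ forces $n\ge A^{\widetilde\Omega(\sqrt H)}$.

The same conclusions apply to guarantees that hold with probability $1-\varepsilon/H$, since these imply expected gap at most $2\varepsilon$. They also apply to the two weaker levels of the hierarchy.

**Remark 2.** Replace the reward in these instances by zero. Assumption 1 then holds, and the learner's observations are unchanged. The summed $\ell_1$ distance between the learner's and the expert's abstract state-action distributions is at least the gap under the original reward. So, under Assumption 1, no learner with polynomially many interactions can reduce this distance to $\widetilde O(H^{3/2}X/m)$ in general. Theorem 1 cannot be obtained by controlling it.

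## 7 Conclusion

With polynomially many interactions and a deterministic expert that respects the abstraction, the optimal horizon exponent is $3/2$ at the first two levels of the hierarchy and $2$ at the other three. AIL therefore keeps its advantage without bisimulation, although it needs a stronger abstraction than RL does. It remains open to find the optimal interaction complexity, and to remove the factor $\sqrt A$ in polynomial time.

## Appendix A: Proof of Results in Section 4

### A.1 Proof of Lemma 1

**Part (i).** We prove the bound $(H-h+1)\alpha$ by backward induction. Let $x=\phi_h(s)$. The value $Q_h^\pi(s,a)$ is within $\alpha$ of

$$\mathbb E_{s'\sim\nu_{h,x,a}}Q_h^\pi(s',a)=\bar r_h(x,a)+\mathbb E_{s'\sim\nu_{h,x,a}}\mathbb E_{s''\sim P_h(\cdot|s',a)}V_{h+1}^\pi(s'').$$

Since $\pi\in\Pi^\phi$, the induction hypothesis lets us replace $V_{h+1}^\pi(s'')$ by $\overline V_{h+1}^\pi(\phi_{h+1}(s''))$ at a cost of $(H-h)\alpha$. The result is $\overline Q_h^\pi(x,a)$.

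**Part (ii).** Choose $\pi'\in\Pi^\phi$ and actions $a,a'$ with $\overline Q_h^{\pi'}(x,a)-\overline Q_h^{\pi'}(x,a')=\bar\gamma_h(x)$. Let $\sigma,\sigma'\in\Pi^\phi$ follow $\pi$ through step $h$ and $\pi'$ afterwards, except that at $(h,x)$ they play $a$ and $a'$, respectively. Then

$$\overline V^\sigma-\overline V^{\sigma'}=\overline{\mathbb P}^\pi(x_h=x)\,\bar\gamma_h(x),$$

$$V^\sigma-V^{\sigma'}=\mathbb E^\pi\Big[\mathbb I\{x_h=x\}\big(Q_h^{\pi'}(s_h,a)-Q_h^{\pi'}(s_h,a')\big)\Big].$$

By (i), the left sides differ by at most $2H\alpha$. Also by (i), the second right side is within $2H\alpha$ of $\mathbb P^\pi(x_h=x)\bar\gamma_h(x)$. ∎

## Appendix B: Proof of Results in Section 5

### B.1 Proof of Proposition 1

We first extend the performance difference identity (Kakade and Langford, 2002) to a policy that changes during a demonstration.

Fix $t$, and write $\mathbb E_t$ for expectation given the earlier demonstrations. Let $\mathcal F_h$ also contain the first $h$ state-action pairs of demonstration $t$. Let $\sigma^h$ be the policy held after step $h$ is processed. It is $\mathcal F_h$-measurable, and $\sigma^0=\pi^{(t)}$. Define $D_0^+=V^{\pi^{\mathrm E}}-V^{\pi^{(t)}}$ and, for $h\in[H]$,

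$$D_h^-=V_h^{\pi^{\mathrm E}}(s_h)-V_h^{\sigma^{h-1}}(s_h),\qquad D_h^+=Q_h^{\pi^{\mathrm E}}(s_h,a_h)-Q_h^{\sigma^h}(s_h,a_h).$$

These quantities lie in $[-H,H]$. The immediate rewards cancel in $D_h^+$, so $D_H^+=0$ and $\mathbb E[D_{h+1}^-\mid\mathcal F_h]=D_h^+$ for $0\le h<H$. Put

$$\zeta_h=D_h^--D_h^+=Q_h^{\sigma^h}(s_h,a_h)-V_h^{\sigma^{h-1}}(s_h).$$

Backward induction gives

$$\mathbb E\Big[\sum_{k>h}\zeta_k\,\Big|\,\mathcal F_h\Big]=D_h^+,\qquad0\le h\le H.\tag{6}$$

There are three kinds of steps.

- At correction $j$, we have $\zeta_h=Y_j$, because the new policy plays $a_h$.
- At any other trusted step, the policy already plays $a_h$, so $\zeta_h=0$.
- At an untrusted step, the policy does not change, so $|\zeta_h|\le\gamma_h(s_h)$.

Let $J_t$ be the number of corrections in demonstration $t$, and let $S_t$ be the sum of their gains. Let $R_t$ be the sum of $\gamma_h(s_h)$ over its untrusted steps, and let $Z_t=\sum_h\zeta_h$. Then $|Z_t-S_t|\le R_t$. Condition (a) gives $\mathbb E_tR_t\le\Delta$, and condition (b) gives $|S_t|\le2\Gamma$. By (6) with $h=0$,

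$$V^{\pi^{\mathrm E}}-V^{\pi^{(t)}}\le\mathbb E_tS_t+\Delta.\tag{7}$$

**Second moment.** Expanding the square and applying (6),

$$\mathbb E_tZ_t^2=\mathbb E_t\sum_h\zeta_h(\zeta_h+2D_h^+)=\mathbb E_t\sum_h\zeta_h(D_h^-+D_h^+)\le2H\big(H\,\mathbb E_tJ_t+\Delta\big).$$

Moreover, $S_t^2\le|S_t||Z_t|+2\Gamma R_t\le\frac12S_t^2+\frac12Z_t^2+2\Gamma R_t$. Hence $S_t^2\le Z_t^2+4\Gamma R_t$. Since $H\le\Gamma$,

$$\mathbb E_tS_t^2\le2H^2\,\mathbb E_tJ_t+6\Gamma\Delta.\tag{8}$$

**Concentration.** Let $\Lambda=\log(e/\delta)$. We have $J_t\in[0,H]$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore the products of $\exp(\mathbb E_tJ_t/(2H)-J_t/H)$ form a supermartingale. Since $\sum_tJ_t\le HX$, with probability at least $1-\delta$,

$$\sum_t\mathbb E_tJ_t\le2HX+2H\Lambda.\tag{9}$$

Similarly, apply $e^{-y}\le1-y+y^2$ for $|y|\le1$ to $y=S_t/(2\Gamma)$. With probability at least $1-\delta$,

$$\sum_t\mathbb E_tS_t\le\sum_tS_t+\frac1{2\Gamma}\sum_t\mathbb E_tS_t^2+2\Gamma\Lambda.$$

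By (b), (8), (9) and $H^3X\le\Gamma^2$, the right side is at most

$$\Gamma+\frac{2H^3(X+\Lambda)}{\Gamma}+3m\Delta+2\Gamma\Lambda\le7\Gamma\Lambda+3m\Delta.$$

Averaging (7) over $t$ finishes the proof. ∎

### B.2 Proof of Lemma 2

**Total uncertainty.** Let $U^k$ be the function used in episode $k$, and let $U=U^{n+1}$. Adding batches only lowers (1), so $U^k$ is nonincreasing in $k$. Since $N_{i+1}\ge(1+\frac1{2H})N_i$, each triple $(h,x,a)$ has at most $K=1+3H\log n$ completed batches.

Let $T_h=\sum_{k=1}^nU_h^k(x_h^k)$. By greediness, $T_h=\sum_kU_h^k(x_h^k,a_h^k)$. Fix $(h,x,a)$. Its first batch contributes at most $H$ to this sum. If episode $k$ belongs to its batch $i+1$, then batch $B_i$ is already complete, and monotonicity gives

$$U_h^k(x,a)\le\frac1{N_i}\Big(\beta+\sum_{k'\in B_i}U_{h+1}^{k'}(x_{h+1}^{k'})\Big).$$

There are at most $(1+1/H)N_i$ such episodes. Summing over batches and over $(x,a)$,

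$$T_h\le XA(H+2\beta K)+(1+1/H)\,T_{h+1}.$$

As $T_{H+1}=0$, we obtain the deterministic bound

$$T_1+\beta\le eHXA(H+2\beta K)+\beta\lesssim H^{7/2}X^2A\iota^2.\tag{10}$$

**Concentration.** For a completed batch $B$ of $(h,x,a)$, let

$$\overline P^B(x')=\frac1{|B|}\sum_{k\in B}P_h\big(\phi_{h+1}^{-1}(x')\mid s_h^k,a\big).$$

An indicator $I$ with mean $p$ satisfies $\mathbb Ee^{\pm\lambda(I-p)}\le e^{\lambda^2p}$. Whether an episode belongs to a given batch is decided before its next state is drawn. We can therefore apply the exponential supermartingale bound to each triple, batch index, next cell and sign. This gives

$$\big|\widehat P^B(x')-\overline P^B(x')\big|\le\lambda\overline P^B(x')+\frac{\iota}{\lambda|B|}\tag{11}$$

for all completed batches and all $x'$. The same bound holds for the $n$ initial cells, viewed as one batch. The total failure probability is at most $2X(HXAn+1)e^{-\iota}\le\delta/3$.

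Let $\nu_{h,x,a}$ be the empirical distribution of the states in the batch selected by Algorithm 2. If no batch exists, choose it arbitrarily. This defines the averaged model.

**Part (i).** Suppose $U_h(x,a)<1$, and let $B$ be the selected batch. Multiply (11) by $U_{h+1}(x')\in[0,1]$ and sum over $x'$ to get

$$(1-\lambda)\,(\overline P_hU_{h+1})(x,a)\le\widehat P^BU_{h+1}+\frac\beta{|B|}=U_h(x,a).$$

If $U_h(x,a)=1$, the left side is trivially at most $U_h(x,a)$. For the initial cells, the same argument and $U\le U^k$ give $(1-\lambda)\mathbb EU_1(x_1)\le(T_1+\beta)/n$.

Since $(1-\lambda)^H\ge1/2$, every policy satisfies $\overline{\mathbb E}^\pi U_h(x_h)\le2(T_1+\beta)/n$. By Markov's inequality, the sum in (i) is at most $2H^{3/2}(T_1+\beta)/n$. Now apply (10).

**Part (ii).** We show by backward induction that, for every $(h,x)$,

$$\big|\widehat V_h^{\pi,g}(x)-\overline V_h^{\pi,f}(x)\big|\le2HU_h(x)+(H-h+1)\Big(2H\lambda+\frac2H\Big).\tag{12}$$

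Let $a=\pi_h(x)$. If $U_h(x,a)=1$, then (12) holds because both values lie in $[0,H]$. Otherwise, let $B$ be the selected batch. By (11), $\|\widehat P^B-\overline P^B\|_1\le\lambda+\beta/|B|$. Using (2), the left side of (12) is at most

$$2H\Big(\lambda+\frac\beta{|B|}\Big)+\frac2H+\widehat P^B\big|\widehat V_{h+1}^{\pi,g}-\overline V_{h+1}^{\pi,f}\big|.$$

The induction hypothesis and $\beta/|B|+\widehat P^BU_{h+1}=U_h(x,a)\le U_h(x)$ yield (12). On $\mathcal T$, its right side is at most $2\sqrt H+\sqrt H+2\le5\sqrt H$. ∎

### B.3 Proof of Lemma 3

Both potentials have the form $F(\theta)=\sum_hF_h(\theta_h)$ with $F(0)=0$. Every entry of the Hessian of $F_h$ lies in $[-\eta,\eta]$. For the exponential potential, this holds because the Hessian is $\eta$ times the covariance matrix of a random vector with entries in $[-1,1]$.

Let $\psi^j=\theta^j-\theta^{j-1}$ and $w^j=\nabla F(\theta^j)$, with $\theta^{-1}=0$. Each layer of $\psi^j$ is zero or a difference of two distributions, so $\|\psi_h^j\|_1\le2$.

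The policy $\pi^{j-1}$ is optimal for $w^{j-2}$ from every cell, among policies that agree with the first $j-1$ labels. The policy $\pi^j$ also agrees with those labels. Hence $\langle w^{j-2},\psi^j\rangle\le0$, and the Hessian bound gives

$$\langle w^{j-1},\psi^j\rangle\le\langle w^{j-1}-w^{j-2},\psi^j\rangle\le\eta\sum_h\|\psi_h^{j-1}\|_1\|\psi_h^j\|_1\le4\eta H.$$

By Taylor's theorem,

$$F(\theta^j)-F(\theta^{j-1})\le\langle w^{j-1},\psi^j\rangle+\frac\eta2\sum_h\|\psi_h^j\|_1^2\le6\eta H.$$

Thus $F(\theta^j)\le6\eta H^2X$.

Every covered $g$ satisfies $|\langle\theta,g\rangle|\le F(\theta)+H\kappa/\eta$. For the quadratic potential, this is Young's inequality. For the exponential potential, keep only the term $w=g_h$ in each layer and use $\cosh y\ge e^{|y|}/2$. With our choice of $\eta$,

$$|\langle\theta^j,g\rangle|\le6\eta H^2X+\frac{H\kappa}\eta=2\sqrt6\,H^{3/2}\sqrt{X\kappa}\le5H^{3/2}\sqrt{X\kappa}.\qquad∎$$

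### B.4 Proof of Lemma 4

By Lemma 1(i), $\overline Q^\pi=Q^\pi$ for every $\pi\in\Pi^\phi$. Call $(h,x)$ *decisive* if $\bar\gamma_h(x)>0$. For such a cell and any $\pi\in\Pi^\phi$, take the policies $\sigma,\sigma'$ from Appendix A.1. For $k<h$ and any state-action pair $(s,b)$,

$$\mathbb P^\pi(x_h=x\mid s_k=s,a_k=b)=\frac{Q_k^\sigma(s,b)-Q_k^{\sigma'}(s,b)}{\bar\gamma_h(x)}.\tag{13}$$

The right side depends on $s$ only through $\phi_k(s)$.

Set $c_h(x,a)=\bar r_h(x,a)$ if $(h,x)$ is decisive and $a\ne\pi_h^{\mathrm E}(x)$, and $c_h(x,a)=0$ otherwise. Define $r_h'(s,a)=r_h(s,a)-c_h(\phi_h(s),a)$.

The $Q$-function of $\pi$ for the reward $c$ is an abstract immediate reward plus a fixed linear combination of the probabilities (13). It is therefore constant on cells, and so is the $Q$-function for $r'$. The averaged reward $f=\bar r-c$ lies in $[0,1]$. This proves (i). Part (ii) holds because $c$ is nonnegative and vanishes on the expert's actions.

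For (iii), fix $h$ and let $v$ be $V_{h+1}^{\pi^{\mathrm E}}$ rounded to $\mathcal G$.

- If $(h,x)$ is decisive, then $f_h(x,\cdot)$ is supported on the expert's action. The second form in (4) approximates it within $1/H$.
- Otherwise, $Q_h^{\pi^{\mathrm E}}(x,a)=V_h^{\pi^{\mathrm E}}(x)$ for every $a$. The Bellman equation in $\overline{\mathcal M}$ gives
$$f_h(x,a)=\bar r_h(x,a)=V_h^{\pi^{\mathrm E}}(x)-\big(\overline P_hV_{h+1}^{\pi^{\mathrm E}}\big)(x,a).$$
Use the first form in (4), with $u$ equal to $V_h^{\pi^{\mathrm E}}(x)$ rounded to $\mathcal G$. Rounding costs at most $2/H$. Replacing $\overline P$ by $\widehat P$ costs at most the first term in (2). Clipping cannot increase the error. ∎

### B.5 Proof of Theorem 1

Condition on an outcome of Algorithm 2 for which Lemma 2 holds. The demonstrations are independent of this outcome. Take $r',f,g$ from Lemma 4. It suffices to bound the gap under $r'$, so all values and ranges below refer to $r'$.

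By Lemma 1(i), the values of policies in $\Pi^\phi$ equal their values under $(\overline P,f)$. They therefore lie in $[0,H]$. Lemma 1 with $\alpha=0$ and Lemma 2(i) give condition (a) of Proposition 1 with

$$\Delta=\sum_{(h,x)\notin\mathcal T}\bar\gamma_h(x)\,\overline{\mathbb P}^{\pi^{\mathrm E}}(x_h=x)\lesssim\frac{H^6X^2A\iota^2}{n}.$$

Corrections occur only on $\mathcal T$. Lemma 2(ii) thus gives $|Y_j-\langle\theta^j-\theta^{j-1},g\rangle|\le10\sqrt H$. By Lemma 3 and $\kappa\ge X$, condition (b) holds with

$$\Gamma=5H^{3/2}\sqrt{X\kappa}+10\sqrt H\cdot HX\le15H^{3/2}\sqrt{X\kappa}.$$

Apply Proposition 1 with $\delta/3$ in place of $\delta$, and substitute (5). ∎

## Appendix C: Proof of Results in Section 6

### C.1 Proof of Theorem 2

The bound is trivial if $\alpha>H^{-1/2}$, so assume $H\alpha\le\sqrt H$. Condition on the event of Lemma 2. We use the true reward and take $f=g=\bar r$, which satisfies (2) and is covered by the quadratic potential.

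Lemma 1(i) gives $\gamma_h(s)\le\bar\gamma_h(\phi_h(s))+2H\alpha$. By Lemma 1(ii) and Lemma 2(i), condition (a) holds with

$$\Delta=H\sum_h\overline{\mathbb P}^{\pi^{\mathrm E}}\big((h,x_h)\notin\mathcal T\big)+4H^2X\alpha+2H^2\alpha\lesssim\frac{H^6X^2A\iota^2}{n}+H^2X\alpha.$$

By Lemmas 1(i) and 2(ii), each gain is within $2(5\sqrt H+H\alpha)\le12\sqrt H$ of $\langle\theta^j-\theta^{j-1},g\rangle$. Lemma 3 gives condition (b) with $\Gamma=17H^{3/2}X\sqrt A$. Proposition 1, with $\delta/3$ in place of $\delta$, proves the bound.

The algorithm evaluates (1) a total of $n+1$ times, reads each demonstration once, and solves at most $HX+1$ planning problems. Each vector $\Psi$ takes one forward pass through $\widehat P$. The running time is therefore polynomial. ∎

### C.2 Proof of Theorem 3

**States and transitions.** The states are a waiting state $o$, two absorbing states $g$ and $b$, and the pairs $(i,u)$ with $i\in[X-3]$ and $u$ a word over $\mathcal A$ of length less than $\ell$. The abstraction maps $(i,u)$ to $i$ and fixes $o,g,b$. There are at most $XA^\ell$ states.

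Divide the first $W\ell$ steps into $W=\lfloor H/(2\ell)\rfloor$ windows of length $\ell$. Select $L=\min\{(X-3)W,\,m+1\}$ pairs $(i,j)\in[X-3]\times[W]$, called *locks*. Each lock has a code in $\mathcal A^\ell$.

An episode waits in $o$ until it enters a lock. It enters lock $(i,j)$ in state $(i,\emptyset)$ at the first step of window $j$, with unconditional probability $1/(m+1)$, regardless of its actions. To achieve this, use the conditional probability $1/(m+1-L_{<j})$, where $L_{<j}$ counts the locks in earlier windows. The first window is handled by $\rho$.

Inside a lock, each action is appended to the word. After $\ell$ actions, the episode moves to $g$ if the word is the code, and to $b$ otherwise. Transitions that cannot be reached are arbitrary.

**Expert and reward.** In each lock, the expert plays the letters of the code in order, regardless of the current word. It plays an action $a^\star$ at $b$ and action $1$ everywhere else. Thus $\pi^{\mathrm E}\in\Pi^\phi$. Let

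$$r_h(s,a)=\mathbb I\{a=\pi_h^{\mathrm E}(\phi_h(s))\}.$$

The expert is optimal, and $Q_h^*(s,a)=r_h(s,a)+H-h$. Both $r$ and $Q^*$ are constant on cells.

**Analysis.** Draw the codes and $a^\star$ independently and uniformly. Evaluate the learner's output on one additional test episode. The demonstrations never visit $b$, and the transitions do not depend on $a^\star$. So the test episode is independent of $a^\star$, and each step in $b$ loses $1-1/A\ge1/2$ in expectation. An episode that reaches $b$ spends at least $H/2$ steps there. Hence

$$\mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]\ge\frac H4\,\mathbb P(\text{the test episode reaches }b).\tag{14}$$

Which lock each episode enters is independent of the codes and actions, so we may draw these assignments in advance. Fix a lock. Let $\mathcal E$ be the event that the test episode enters it and no demonstration does. Then

$$\mathbb P(\mathcal E)=\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{e(m+1)}.$$

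Let $N$ be the number of interaction episodes assigned to this lock. It is independent of $\mathcal E$ and has mean $n/(m+1)$.

Condition on assignments in $\mathcal E$, on the other codes, and on all randomness of the learner and its output. Consider the modified environment in which this lock always leads to $b$. There, the interaction episodes and the test episode try a list of at most $N+1$ words, which does not depend on the lock's code. If the code is not on this list, the real run coincides with the modified run, and the test episode reaches $b$. Therefore

$$\mathbb P(\text{the test episode reaches }b\mid\mathcal E)\ge1-\frac{1+n/m}{A^\ell}\ge\frac12.$$

The events $\mathcal E$ for different locks are disjoint. By (14), the expected gap is at least $HL/(8e(m+1))$. Finally, $X-3\ge X/4$, $W\ge H/(4\ell)$ and $m+1\le2m$. The claimed bound thus holds on average over the codes and $a^\star$, and hence for some choice of them. ∎
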